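\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KKL}{\mathrm{KKL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hG}{\hat{\Gamma}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\title{A Short Proof of the Finite-Sample Bound for the\\
Regularized Kernel Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the finite-sample bound of \citet{chazal2024} for the
regularized kernel Kullback-Leibler ($\KKL$) divergence. Its original proof
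combines a Bernstein inequality for random operators, an estimate of degrees of
freedom, a truncation argument and an earlier theorem on the kernel entropy. We
show that the Cauchy-Schwarz inequality and the formula for the variance of a
sample mean are enough. The argument rests on a three-line operator version of
the inequality $|\log a-\log b|\leqslant |a-b|/\sqrt{ab}$. It proves the original
statement in full, and gives a stronger bound, which has no logarithmic factor
and depends more mildly on the regularization parameter and on the density
ratio.
\end{abstract}

\section{Introduction}

In many learning problems, two probability distributions $p$ and $q$ have to be
compared although they are only known through samples. A divergence is useful
for this task if its value at the empirical measures $\hat p,\hat q$ is close to
its value at $p,q$. For the maximum mean discrepancy this is easy to check: the
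error is bounded by the Hilbert norms of two centered sample means, and a
variance computation concludes.

The kernel Kullback-Leibler ($\KKL$) divergence of \citet{bach2022}, which is the
quantum relative entropy between the kernel covariance operators of $p$ and $q$,
looks much harder to handle. It involves the logarithms of operators that do not
commute and whose eigenvalues accumulate at zero. \citet[Proposition 7]{bach2022}
bounded the estimation error of its entropy term. \citet{chazal2024} then
introduced a regularized version $\KKL_\alpha$, which is finite for empirical
measures. Their main statistical result, Proposition 4, bounds the estimation
error of the whole divergence. Both proofs write the logarithm as an integral of
resolvents, and show that empirical and population resolvents are comparable
with high probability. Since this comparison breaks down near zero, the integral
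has to be cut at a level that depends on the sample size.

We show here that no such comparison is needed. For every realization of the
samples, the error on $\KKL_\alpha$ is bounded by a linear combination of the
Hilbert norms of two centered sample means, as it is for the maximum mean
discrepancy. The relevant norm is the Bogoliubov-Kubo-Mori norm of quantum
information theory, and the hypothesis made by \citet{chazal2024} bounds the
variance of one sample in this norm.

Section~\ref{sec:kkl} recalls the definitions. Section~\ref{sec:main} states our
bound, deduces the original one from it and outlines the argument.
Section~\ref{sec:related} reviews earlier work and the origin of our tools. The
complete proof is in Appendix~\ref{app:proof}, and the standard facts it uses are
proved in Appendix~\ref{app:background}.

\section{Regularized kernel Kullback-Leibler ($\KKL$) divergence}\label{sec:kkl}

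This section fixes the setting and introduces the norm in which we measure
errors.

\paragraph{Notations.}
Let $k$ be a measurable positive semi-definite kernel on $\R^d$, with separable
reproducing kernel Hilbert space $\cH$ and feature map $\varphi(x)=k(x,\cdot)$. We
assume that $k(x,x)\leqslant1$ for all $x$. This includes the normalization
$k(x,x)=1$ of \citet[Assumption (A1)]{bach2022}, under which
\citet{chazal2024} work. The covariance operator of $p\in\cP(\R^d)$ is
$\Sigma_p=\int\varphi(x)\varphi(x)^*\,dp(x)$. It is positive, and satisfies
$\Tr\Sigma_p\leqslant1$ and $\langle f,\Sigma_pf\rangle_{\cH}=\int f^2dp$. We write
$\preccurlyeq$ for the order on self-adjoint operators, $\|\cdot\|_{\HS}$ for the
Hilbert-Schmidt norm, and $A_\beta=A+\beta I$ for $\beta>0$.

\paragraph{The $\KKL$ and its regularization.}
Let $(f_i)$ and $(g_j)$ be orthonormal eigenbases of $\Sigma_p$ and $\Sigma_q$, with
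eigenvalues $(a_i)$ and $(b_j)$. For $\alpha\in\,]0,1[$, one defines
\begin{equation}\label{eq:def}
\KKL(p\|q)=\sum_{i,j}a_i\log\Big(\frac{a_i}{b_j}\Big)\langle f_i,g_j\rangle_{\cH}^2,
\qquad
\KKL_\alpha(p\|q)=\KKL\big(p\,\|\,\alpha p+(1-\alpha)q\big).
\end{equation}
The sum equals $\Tr(\Sigma_p\log\Sigma_p)-\Tr(\Sigma_p\log\Sigma_q)$ when the first
trace is finite, as it will be here (Appendix~\ref{app:integral}). For positive
trace-class operators $A,B$ and a self-adjoint trace-class operator $X$, let
\begin{equation}\label{eq:L}
L(X;A,B)=\int_0^{+\infty}\Tr\big[X(B_\beta^{-1}-A_\beta^{-1})\big]\,d\beta
\end{equation}
whenever the integral exists. This gives a meaning to $\Tr[X(\log A-\log B)]$ using
bounded operators only. The usual integral representation of the relative
entropy \citep[Eq.~(5)]{bach2022}, proved again in Appendix~\ref{app:integral},
reads
\begin{equation}\label{eq:rep}
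\KKL(p\|q)=L(\Sigma_p;\Sigma_p,\Sigma_q).
\end{equation}

\paragraph{The Bogoliubov-Kubo-Mori norm.}
For $A$ and $X$ as above, define $\|X\|_A\in[0,+\infty]$ by
\begin{equation}\label{eq:bkm}
\|X\|_A^2=\int_0^{+\infty}\big\|A_\beta^{-1/2}XA_\beta^{-1/2}\big\|_{\HS}^2\,d\beta
=\int_0^{+\infty}\Tr\big[(XA_\beta^{-1})^2\big]\,d\beta .
\end{equation}
For scalars, $\|x\|_a=|x|/\sqrt a$. Being the $L^2$ norm of a linear function of
$X$, this quantity obeys the triangle inequality. We also use two classical
properties, checked in Appendix~\ref{app:norm}: for $\theta>0$,
\begin{equation}\label{eq:facts}
\|A\|_A^2=\Tr A,
\qquad\text{and}\qquad
\theta A\preccurlyeq B\ \Longrightarrow\ \|X\|_B\leqslant\theta^{-1/2}\|X\|_A .
\end{equation}

\section{Concentration of the regularized $\KKL$}\label{sec:main}

We can now state the finite-sample guarantee. For $\mu>0$, the condition
$\mu p\leqslant q$ below means that $p\ll q$ and $\frac{dp}{dq}\leqslant\frac1\mu$. For
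$\mu=0$ it always holds.

\begin{proposition}\label{prop:main}
Let $p,q\in\cP(\R^d)$ and $\alpha\in\,]0,1[$. Let $\mu\in[0,1]$ satisfy
$\mu p\leqslant q$, and set $\nu=\alpha+(1-\alpha)\mu$. Suppose that
\[
c=\int_0^{+\infty}C(\beta)^2\,d\beta<+\infty,
\qquad\text{where}\quad
C(\beta)=\sup_{x\in\R^d}\langle\varphi(x),(\Sigma_p+\beta I)^{-1}\varphi(x)\rangle_{\cH}.
\]
If $\hat p$ and $\hat q$ are the empirical measures of $n\geqslant1$ i.i.d.\ samples
from $p$ and $m\geqslant1$ i.i.d.\ samples from $q$, then
\begin{equation}\label{eq:main}
\E\big|\KKL_\alpha(\hat p\|\hat q)-\KKL_\alpha(p\|q)\big|
\leqslant 4\sqrt{\frac{c}{\nu n}}+\sqrt{\frac{c}{\alpha\nu m}}
\leqslant 5\sqrt{\frac{c}{\alpha\nu\,(m\wedge n)}} .
\end{equation}
\end{proposition}

Proposition~\ref{prop:main} contains \citet[Proposition 4]{chazal2024}. That
result assumes in addition $\mu>0$ and $\alpha\leqslant\frac12$, and bounds the same
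expectation, with the same constant $c$, by
\begin{equation}\label{eq:old}
\frac{35}{\sqrt{m\wedge n}}\,\frac{2\sqrt c+\log n}{\alpha\mu}
+\frac1{m\wedge n}\left(1+\frac1\mu
+\frac{c\,(24\log n)^2}{\alpha\mu^2}\Big(1+\frac n{m\wedge n}\Big)\right).
\end{equation}
Since $\nu\geqslant\mu$ and $\alpha\mu\leqslant1$, we have
$\sqrt{\alpha\nu}\geqslant\sqrt{\alpha\mu}\geqslant\alpha\mu$. Our bound is therefore at
most $5\sqrt c/(\alpha\mu\sqrt{m\wedge n})$, which does not exceed the first term of
\eqref{eq:old}, for any $n$ and $m$.

\begin{remark}
\citet[Remark 5]{chazal2024} also give a bound without absolute continuity. It
is the sum of $32(2\sqrt c+\log n)/(\alpha\sqrt{m\wedge n})$ and of a positive term of
order $\alpha^{-2}$. It follows from the case $\mu=0$ of \eqref{eq:main}, which gives
$5\sqrt c/(\alpha\sqrt{m\wedge n})$.
\end{remark}

We outline the argument here and give all details in Appendix~\ref{app:proof}.

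\begin{proof}[Sketch of proof]
The Cauchy-Schwarz inequality gives (Lemma~\ref{lem:log})
\[
\big|\Tr[X(\log A-\log B)]\big|\leqslant\|X\|_A\,\|A-B\|_B .
\]
The two norms have different base points, and this is what we exploit. Let
$\Gamma=\alpha\Sigma_p+(1-\alpha)\Sigma_q$ and let $\hG$ be its empirical version. The
difficult part of the error is $\Tr[\Sigma_{\hat p}(\log\hG-\log\Gamma)]$, whose
absolute value is at most $\|\Sigma_{\hat p}\|_{\hG}\,\|\hG-\Gamma\|_\Gamma$. The first
factor has a random base point, but it never exceeds $\alpha^{-1/2}$, because
$\alpha\Sigma_{\hat p}\preccurlyeq\hG$. The second factor measures centered sample
means in a deterministic Hilbert norm, so a variance computation controls it
(Lemma~\ref{lem:var}). The same inequality handles the two remaining parts of
the error.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Estimation of kernel entropies and divergences.}
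The closest works are \citet{bach2022} and \citet{chazal2024}, to which we owe the
problem, the constant $c$ and the use of \eqref{eq:rep}. The only earlier proof of
\eqref{eq:old} that we know is the original one. It imports the bound on the
entropy term from \citet[Proposition 7]{bach2022}. For the cross term, it applies
an operator Bernstein inequality, expands the resolvent to second order on the
resulting event, bounds the error on the complement, and splits the integral
into three ranges with tuned endpoints. We use none of these steps. We keep only
the second-moment computation of Lemma~\ref{lem:var}, a version of which is also
a step of their proof, and which is standard in the analysis of kernel ridge
regression \citep{caponnetto2007}. In other directions, \citet{ospanov2024} study
the convergence of Vendi scores, which are exponentials of kernel entropies, and
\citet{bach2026} obtains rates for spectral estimators of classical
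$f$-divergences between smooth densities.

\paragraph{Inequalities from quantum information.}
The norm \eqref{eq:bkm} is one of the monotone metrics of \citet{petz1996}, and
the properties \eqref{eq:facts} are known; see \citet[Section 4]{audenaert2014}
and \citet[Section 2.3]{gao2022}. The idea of controlling relative entropies by
this norm, and of changing its base point through operator inequalities, is
central to \citet{gao2022}. Up to a normalizing factor, $\KKL_\alpha$ is the quantum
skew divergence of \citet{audenaert2014} evaluated at covariance operators. He
uses the same metric to prove continuity bounds in trace distance.
\citet{sreekumar2023} derive limit laws for plug-in estimators of the quantum
relative entropy from Taylor expansions. For scalars, Lemma~\ref{lem:log} is the
classical inequality between the geometric and logarithmic means
\citep{carlson1972}. We are not aware of an earlier statement of the operator
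form used here, although its ingredients are elementary.

\section{Conclusion}

We have derived the finite-sample bound for the regularized $\KKL$ from one trace
inequality and one variance computation. The logarithmic factors of
\eqref{eq:old} disappear, its factor $1/(\alpha\mu)$ is reduced to at most
$1/\sqrt{\alpha\mu}$, and a single statement covers the cases with and without
absolute continuity. Like the original result, ours requires $c<+\infty$. We do
not claim that the dependence on $c$, $\alpha$ or $\mu$ is optimal.

\appendix

\section{Additional background}\label{app:background}

The facts in this section are standard. We prove them to keep the paper
self-contained.

\subsection{The integral representation \eqref{eq:rep}}\label{app:integral}

With the notations of \eqref{eq:def}, the weights
$w_{ij}=\langle f_i,g_j\rangle_{\cH}^2$ sum to one over each index. The integrand of
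$L(\Sigma_p;\Sigma_p,\Sigma_q)$ is therefore
\[
\sum_{i,j}a_iw_{ij}\Big(\frac1{b_j+\beta}-\frac1{a_i+\beta}\Big).
\]
Each term has constant sign in $\beta$ and integrates to $a_iw_{ij}\log(a_i/b_j)$,
read as $0$ if $a_iw_{ij}=0$. Since $a\log(b/a)\leqslant b$, the negative integrals
have total absolute value at most $\sum_{i,j}b_jw_{ij}\leqslant1$. Tonelli's theorem,
applied separately to the terms of each sign, gives \eqref{eq:rep}.

The trace $\Tr(\Sigma_p\log\Sigma_p)$ is finite for an empirical measure, whose
covariance operator has finite rank. It is also finite when $c<+\infty$. Indeed,
$0\leqslant-a\log a\leqslant\int_0^1\frac a{a+\beta}\,d\beta$ for $a\in[0,1]$, and
$\Tr[\Sigma_p(\Sigma_p+\beta I)^{-1}]\leqslant C(\beta)$, so that
$-\Tr(\Sigma_p\log\Sigma_p)\leqslant\int_0^1C(\beta)\,d\beta\leqslant\sqrt c$.

\subsection{The properties \eqref{eq:facts} of the norm}\label{app:norm}

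The first property follows by summing
$\int_0^{+\infty}a^2(a+\beta)^{-2}d\beta=a$ over the eigenvalues of $A$.

For the second, if $0\preccurlyeq P\preccurlyeq Q$ are bounded, then
$\Tr(XPXP)\leqslant\Tr(XPXQ)\leqslant\Tr(XQXQ)$, because $XPX$ and $XQX$ are
positive. If $\theta A\preccurlyeq B$, then $\theta A_\beta\preccurlyeq B_{\theta\beta}$, and
so $B_{\theta\beta}^{-1}\preccurlyeq\theta^{-1}A_\beta^{-1}$. After a change of variable,
\[
\|X\|_B^2=\theta\int_0^{+\infty}\Tr\big[(XB_{\theta\beta}^{-1})^2\big]\,d\beta
\leqslant\theta^{-1}\|X\|_A^2 .
\]

\section{Proof of Proposition~\ref{prop:main}}\label{app:proof}

\subsection{Intermediate result 1: Differences of logarithms}

\begin{lemma}\label{lem:log}
Let $A,B$ be positive trace-class operators, and let $X$ be self-adjoint and
trace-class. If $\|X\|_A$ and $\|A-B\|_B$ are finite, then the integral
\eqref{eq:L} converges absolutely and
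\[
|L(X;A,B)|\leqslant\|X\|_A\,\|A-B\|_B .
\]
\end{lemma}

\begin{proof}
Fix $\beta>0$. The self-adjoint operator
$Y=A_\beta^{1/2}(B_\beta^{-1}-A_\beta^{-1})A_\beta^{1/2}$ satisfies
$A_\beta^{1/2}YA_\beta^{-1/2}=(A-B)B_\beta^{-1}$. Hence it is trace-class, and
$\|Y\|_{\HS}^2=\Tr(Y^2)=\Tr[((A-B)B_\beta^{-1})^2]$. By the Cauchy-Schwarz inequality,
\begin{align*}
\big|\Tr[X(B_\beta^{-1}-A_\beta^{-1})]\big|
&=\big|\Tr[A_\beta^{-1/2}XA_\beta^{-1/2}\,Y]\big|\\
&\leqslant\Big(\Tr\big[(XA_\beta^{-1})^2\big]\Big)^{1/2}
\Big(\Tr\big[((A-B)B_\beta^{-1})^2\big]\Big)^{1/2}.
\end{align*}
Integrate over $\beta$ and apply the Cauchy-Schwarz inequality in $L^2(d\beta)$.
\end{proof}

\subsection{Intermediate result 2: Variance of an empirical covariance operator}

\begin{lemma}\label{lem:var}
Let $A=\Sigma_p$ and let $c$ be as in Proposition~\ref{prop:main}. If $\hat r$ is the
empirical measure of $N$ i.i.d.\ samples $z_1,\dots,z_N$ from any $r\in\cP(\R^d)$,
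then $\E\|\Sigma_{\hat r}-\Sigma_r\|_A^2\leqslant c/N$.
\end{lemma}

\begin{proof}
Fix $\beta>0$ and let $u_i=A_\beta^{-1/2}\varphi(z_i)$. The operators $u_iu_i^*$ are
i.i.d.\ in the Hilbert space of Hilbert-Schmidt operators, and
$\|u_iu_i^*\|_{\HS}=\|u_i\|_{\cH}^2\leqslant C(\beta)$. Thus
\[
\E\big\|A_\beta^{-1/2}(\Sigma_{\hat r}-\Sigma_r)A_\beta^{-1/2}\big\|_{\HS}^2
=\E\Big\|\frac1N\sum_{i=1}^N\big(u_iu_i^*-\E[u_iu_i^*]\big)\Big\|_{\HS}^2
\leqslant\frac{C(\beta)^2}{N}.
\]
Integrate over $\beta$, using Tonelli's theorem.
\end{proof}

\subsection{Final proof of Proposition~\ref{prop:main}}

Write $A=\Sigma_p$, $\hA=\Sigma_{\hat p}$, $\Gamma=\alpha A+(1-\alpha)\Sigma_q$ and
$\hG=\alpha\hA+(1-\alpha)\Sigma_{\hat q}$. These operators have trace at most one.
Since $\mu p\leqslant q$ implies $\mu A\preccurlyeq\Sigma_q$, we have
\begin{equation}\label{eq:order}
\nu A\preccurlyeq\Gamma,\qquad\alpha\hA\preccurlyeq\hG .
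\end{equation}
Let $\varepsilon_p=\|\hA-A\|_A$ and $\varepsilon_q=\|\Sigma_{\hat q}-\Sigma_q\|_A$. By
Lemma~\ref{lem:var} and Jensen's inequality,
\begin{equation}\label{eq:eps}
\E\,\varepsilon_p\leqslant\sqrt{c/n},\qquad\E\,\varepsilon_q\leqslant\sqrt{c/m}.
\end{equation}
In particular, both are finite almost surely. Lemma~\ref{lem:log}, followed by the
triangle inequality, \eqref{eq:facts} and \eqref{eq:order}, gives
\begin{alignat*}{2}
|L(\hA;\hA,A)|&\leqslant\|\hA\|_{\hA}\,\|\hA-A\|_A
&&\leqslant\varepsilon_p,\\
|L(\hA-A;A,\Gamma)|&\leqslant\|\hA-A\|_A\,\|A-\Gamma\|_\Gamma
&&\leqslant\varepsilon_p\Big(\frac1{\sqrt\nu}+1\Big),\\
|L(\hA;\hG,\Gamma)|&\leqslant\|\hA\|_{\hG}\,\|\hG-\Gamma\|_\Gamma
&&\leqslant\frac1{\sqrt\alpha}\cdot
\frac{\alpha\varepsilon_p+(1-\alpha)\varepsilon_q}{\sqrt\nu}.
\end{alignat*}
The same lemma shows that these three integrals, and also $L(A;A,\Gamma)$, converge
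absolutely. The integrands in \eqref{eq:L} are linear in $X$ and telescope, so
\eqref{eq:rep} yields
\begin{align*}
\KKL_\alpha(\hat p\|\hat q)-\KKL_\alpha(p\|q)
&=L(\hA;\hA,\hG)-L(A;A,\Gamma)\\
&=L(\hA;\hA,A)+L(\hA-A;A,\Gamma)-L(\hA;\hG,\Gamma).
\end{align*}
Adding the three bounds and using $\alpha,\nu\leqslant1$, we obtain
\[
\big|\KKL_\alpha(\hat p\|\hat q)-\KKL_\alpha(p\|q)\big|
\leqslant\frac{4\,\varepsilon_p}{\sqrt\nu}+\frac{\varepsilon_q}{\sqrt{\alpha\nu}} .
\]
Taking expectations and using \eqref{eq:eps} proves \eqref{eq:main}. \qed

\end{document}
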